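# Fair Model-Based Clustering Has a Sharp Approximation Threshold for Two Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Model-based Clustering (FMC) maximizes the likelihood of a mixture model subject to a bound $\varepsilon$ on the fairness Gap of its soft assignments. We ask how well this problem can be solved in polynomial time. We consider Gaussian mixtures in $\mathbb R^d$ with a common isotropic covariance, and say that losing $\frac d2\log\alpha$ in log-likelihood per datum is an approximation factor $\alpha$. For every fixed number of clusters $K\ge2$ and every fixed $\varepsilon<1$, FMC is NP-hard to approximate within any constant factor, even for two groups of equal size. We then let the algorithm use Gap $\varepsilon$ while competing only with perfectly fair mixtures. For two clusters and two groups whose proportions are bounded away from zero, the approximation threshold is exactly $1/\varepsilon$ when $0<\varepsilon<1/2$, whereas an approximation scheme exists when $\varepsilon>1/2$. The lower bound $1/\varepsilon$ holds for every fixed $K\ge2$. For groups of comparable size in sufficiently high dimension, we match it up to a constant independent of $K$.

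## Introduction

Fair clustering asks for clusters in which every sensitive group is proportionally represented (Chierichetti et al. 2017). Most algorithms treat the assignment of each datum as a separate variable. Park et al. (2026) proposed instead to assign data by the posterior probabilities of a mixture model, and to constrain the fairness of that posterior. Their method, FMC, has a parameter count independent of the sample size, can be trained on sub-samples, and assigns unseen data directly.

Park et al. bound the error caused by sub-sampling and study convergence to stationary points. They also argue that the parameters are easier to learn than an unrestricted assignment. Their analysis leaves open how close an efficient algorithm can come to the best fair mixture.

We answer this question for the isotropic Gaussian model used in their main experiments. In the worst case, parameterizing the assignment makes the problem harder. For fixed $K$ and two equal groups, fair $K$-means can be approximated arbitrarily well, but FMC has no constant-factor approximation unless P = NP. Relaxing the fairness level helps by an amount that we determine exactly for two clusters.

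Our contributions are as follows.

- **A lower bound.** For fixed $K\ge2$ and two equal groups, it is NP-hard to achieve Gap $\varepsilon$ within any factor below $1/(\varepsilon-\varepsilon_0)$ of the best mixture of Gap at most $\varepsilon_0\le\varepsilon$, provided that $2\varepsilon-\varepsilon_0<1$ (Theorem 1).
- **An optimal algorithm for two clusters.** For two groups with proportions bounded away from zero and $\varepsilon_0<\varepsilon$, we approach this factor in polynomial time in every dimension. When $2\varepsilon-\varepsilon_0>1$, the same algorithm is an approximation scheme (Theorem 3).
- **The right order for every $K$.** For $\varepsilon_0=0$, groups of comparable size and $d$ at least of order $\varepsilon^{-1/2}\log(K/\varepsilon)$, the factor $O(1/\varepsilon)$ is achievable for any numbers of clusters and groups (Theorem 4).

## Review of Existing Approximation and Hardness Results

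The related results fall into three categories.

(1) *Fair clustering with unrestricted assignments.* For fixed centers, the best fair soft assignment solves a linear program (Bera et al. 2019). For fixed $K$ and two equal groups, fair $K$-means has polynomial-time approximation schemes (Schmidt et al. 2019; Bandyapadhyay et al. 2021). When $K$ is part of the input, Cheng et al. (2026) show that the threshold for soft fair $K$-means in fixed dimension is $3$. The subgroup-fair method of Lee et al. (2026) also uses unrestricted assignments.

(2) *Mixtures without a fairness constraint.* Maximum likelihood for spherical Gaussian mixtures is NP-hard (Tosh and Dasgupta 2018). Our instances have an evident near-optimal unconstrained fit, so their difficulty comes from fairness.

(3) *Fairness and agnostic learning.* The hardness of learning noisy halfspaces (Guruswami and Raghavendra 2009) underlies our lower bound, and we use the version of Ghoshal and Saket (2019). Agnostic learning has previously been used to show that learning non-discriminatory classifiers is hard (Woodworth et al. 2017), and that auditing them is hard (Kearns et al. 2018).

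We know of no earlier approximation guarantee or inapproximability result for FMC.

## Finite Mixture Models

### Assignment Map and Fairness Constraint

The data $x_1,\dots,x_N\in\mathbb Q^d$ are divided into $M$ groups of sizes $N_1,\dots,N_M$, and contain more than $K$ distinct points. We write $\mathbb E$ for the average over all data and $\mathbb E_s$ for the average over group $s$. Let $\rho=M\min_sN_s/N$, so that $\rho=1$ for equal groups.

A *mixture* $\Theta$ has density $\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\sigma^2I_d)$ with all $\pi_k>0$. Components may coincide. Its log-likelihood is $\ell(\Theta)$, and its assignment map $\psi_k(x)$ is the posterior probability of component $k$.

Let $\Delta_k$ be the average of $|\mathbb E_s\psi_k-\mathbb E_{s'}\psi_k|$ over unordered pairs of distinct groups. The *Gap* and the halved *additive Gap* are
$$\Delta=\max_k\Delta_k,\qquad \Gamma=\tfrac12\sum_k\Delta_k .$$
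FMC maximizes $\ell$ subject to $\Delta\le\varepsilon$. We also write $\mathrm{Cost}=\mathbb E\sum_k\psi_k(x)\|x-\mu_k\|^2$.

### Measuring Approximation

Ratios of log-likelihoods depend on the unit of measurement, so we use the *effective variance*
$$V(\Theta)=\frac{d}{2\pi e}\exp\Big(-\frac{2\ell(\Theta)}{Nd}\Big).$$
Maximizing $\ell$ is the same as minimizing $V$. A factor $\alpha$ in $V$ is a loss of $\frac d2\log\alpha$ in $\ell/N$. The best single Gaussian has $\Delta=0$ and $V=T:=\mathbb E\|x-\mathbb Ex\|^2$.

An *$\alpha$-approximation at levels $(\varepsilon_0,\varepsilon)$* returns a mixture $\Theta'$ with $\Delta(\Theta')\le\varepsilon$ and $V(\Theta')\le\alpha V(\Theta)$ for every $\Theta$ with $\Delta(\Theta)\le\varepsilon_0$. FMC as originally posed has $\varepsilon_0=\varepsilon$.

Define the *temperature* $\tau=2\sigma^2$, the total variance $v=d\sigma^2$, and the *offsets* $h_k=\tau\log(1/\pi_k)\ge0$. Put
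$$g_k(x)=\|x-\mu_k\|^2+h_k,\qquad G=-\tau\log\sum_ke^{-g_k/\tau}.$$
Then $\psi_k=e^{(G-g_k)/\tau}$. Substitution and the inequality $e^a\ge1+a$ give
$$V=v\,e^{\mathbb EG/v-1},\qquad \mathbb EG\le V,\qquad \mathbb EG+v\le eV.\tag{1}$$
The Gibbs variational formula states that
$$G=\min_q\sum_kq_k(g_k+\tau\log q_k),\tag{2}$$
where $q$ ranges over probability vectors and the minimum is attained at $\psi$. Since entropy is at most $\log K$ and $\mathrm{KL}(\psi\|\pi)\ge0$,
$$\sum_k\psi_k\|x-\mu_k\|^2\le G\le\min_kg_k\le\sum_k\psi_kg_k\le G+\tau\log K.\tag{3}$$
In particular, $G\ge0$ and $\mathrm{Cost}\le\mathbb EG\le V$.

Arbitrary real offsets also specify a mixture, through $\pi_k\propto e^{-h_k/\tau}$. Normalizing adds $\tau\log Z$ to every offset, where $Z=\sum_ke^{-h_k/\tau}$. Our algorithms output weights in this form. Their fairness guarantees have slack, so polynomially many bits of precision suffice.

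## Limits of Learning a Fair Finite Mixture Model

### Lower Bound

**Theorem 1.** *Fix $K\ge2$, levels $0\le\varepsilon_0\le\varepsilon<1$, and an integer $1\le r\le K-1$ with $r(\varepsilon-\varepsilon_0)+\varepsilon<1$. Fix a constant*
$$\alpha<\frac r{\varepsilon-\varepsilon_0}-r^2+1,$$
*where the right side is infinite if $\varepsilon=\varepsilon_0$. Given two groups of equal size and a number $V_0$, it is NP-hard to distinguish the following cases.*

- *YES: some mixture has $\Delta=\Gamma=\varepsilon_0$ and $V\le V_0$.*
- *NO: every mixture with $\Gamma\le\varepsilon$ has $V>\alpha V_0$.*

*If $r\le2$, the same holds with $\Delta$ in place of $\Gamma$ in the NO case.*

Taking $r=1$ gives the factor $1/(\varepsilon-\varepsilon_0)$. For example, at levels $(0,0.01)$ a worst-case loss of $2.3d$ nats per datum is unavoidable unless P = NP. Taking $r=2$ raises the factor at levels $(0,\varepsilon)$ to $2/\varepsilon-3$ when $K\ge3$ and $\varepsilon<1/3$. If NP is not contained in BPP, these bounds also cover randomized methods, including polynomial-time runs of FMC-EM and FMC-GD.

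For $K=2$, the hard instance has two heavy, slightly unbalanced clusters with a light cloud midway between them. A good fair mixture must correct the imbalance by splitting the cloud roughly along group lines. An unrestricted assignment can simply read the group labels, but a mixture posterior has to find a separating halfspace.

Park et al. suggest parameterizing the assignment maps of other fair clustering algorithms. For softmax maps, the barrier remains.

**Corollary 2.** *Fix $K\ge2$, $0<\varepsilon<1/8$ and $\alpha<1/(8\varepsilon)$. Let $\psi$ range over softmaxes of $K$ affine functions, and let the centers $\mu_k$ be chosen independently of $\psi$. For two equal groups, it is NP-hard to achieve $\Delta\le\varepsilon$ with Cost at most $\alpha$ times the infimum of Cost subject to $\Delta=0$.*

### An Optimal Algorithm for Two Clusters

**Theorem 3.** *Fix $0\le\varepsilon_0<\varepsilon<1$ and $\delta,\rho_0>0$. Let $K=M=2$ and $\rho\ge\rho_0$. For a sufficiently small constant $\eta$, Algorithm 1 is a polynomial-time $\frac{1+\delta}{\varepsilon-\varepsilon_0}$-approximation at levels $(\varepsilon_0,\varepsilon)$. If $2\varepsilon-\varepsilon_0>1$, it is a $(1+\delta)$-approximation.*

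Assuming P ≠ NP, Theorems 1 and 3 give the following thresholds in this setting.

| Levels | Infimum of polynomial-time factors |
|---|---|
| $\varepsilon_0=\varepsilon<1$ | no constant factor |
| $\varepsilon_0<\varepsilon$ and $2\varepsilon-\varepsilon_0<1$ | $1/(\varepsilon-\varepsilon_0)$ |
| $\varepsilon_0<\varepsilon$ and $2\varepsilon-\varepsilon_0>1$ | $1$ |

The algorithm searches a principal subspace, a standard device for clustering with fixed $K$ (Drineas et al. 2004), and then slides the cluster boundary. If sliding cannot restore fairness, a fraction of about $\varepsilon-\varepsilon_0$ of the data must lie near the optimal boundary. We show that a single Gaussian then achieves the stated factor.

**Algorithm 1** (input: the data, $\varepsilon$ and $\eta$)

1. Center the data. Let $U$ be the span of the top $p=\lceil\eta^{-6}\rceil$ principal directions, or $\mathbb R^d$ if $d\le p$. Start a list with the best single Gaussian, written as two identical components.
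2. Let $W_0$ be the least squared distance between distinct data points, divided by $2N$. Loop over all powers $v',S'$ of $1+\eta$ in $[W_0^2/(2eT),\,2eT]$. Put $\tau'=2v'/d$ and $Y=\eta S'$.
3. Take a cubic grid in $U\times[0,\infty)$ of mesh $\eta^3\sqrt{S'/(2p+2)}$. Loop over all pairs of grid points $(\mu'_k,\sqrt{h'_k})$, $k=1,2$, each within distance $2\sqrt{NS'/\eta}$ of some $(x_i,0)$.
4. For $|y|\le Y$, let $\Theta_y$ have means $\mu'_k$, temperature $\tau'$, and offsets $h'_1+\max(y,0)$ and $h'_2+\max(-y,0)$. Let $\psi^y$ be its posterior for component 2, and let $\phi(y)=\mathbb E_1\psi^y-\mathbb E_2\psi^y$.
5. Look for $y$ with $|\phi(y)|\le\varepsilon-\eta$ by testing $\pm Y$, and by bisection if $\phi(\pm Y)$ have opposite signs. If one is found, add $\Theta_y$ to the list.
6. After the loops, return the listed mixture with the least $V$.

### Extension to Many Clusters and Multinary Sensitive Attributes

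Let $W^*$ be the optimal Cost over all $K$ centers and all perfectly fair soft assignments, which may depend on the group labels. By (3), $W^*\le V(\Theta)$ whenever $\Delta(\Theta)=0$.

**Theorem 4.** *There are an absolute constant $C$ and a polynomial-time algorithm that, given any $K$, $M$ and $\varepsilon\in(0,1)$, returns a mixture with $\Delta\le\varepsilon$ and $\mathrm{Cost}\le CW^*/(\rho\varepsilon)$. If*
$$d\ge C(\rho\varepsilon)^{-1/2}\log\frac{2K}{\rho\varepsilon},$$
*then also $V\le CW^*/(\rho\varepsilon)$.*

For two equal groups in high dimension and $\varepsilon<1/2$, the threshold at levels $(0,\varepsilon)$ therefore lies between $1/\varepsilon$ and $C/\varepsilon$ for every fixed $K\ge2$.

The algorithm may repeat components, which reduces $\Delta$ but not $\Gamma$. Since $\Gamma\le K\Delta/2$, running it at level $\varepsilon/K$ gives the factor $O(K/\varepsilon)$ for the additive Gap, in the same setting. Theorem 1 with $r=K-1$ shows that this order is optimal when $\varepsilon\le1/(2K)$.

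## Discussion

A parametric assignment map makes sub-sampling possible, but it also brings the difficulty of learning halfspaces into fair clustering. For two clusters and two groups, we have determined the resulting loss exactly.

These are worst-case results about the soft Gap constrained by FMC. The hard instances have growing dimension and many constant coordinates, so they do not conflict with the experiments of Park et al. Algorithm 1 identifies the threshold and is not intended for practical use.

We leave open the boundary case $2\varepsilon-\varepsilon_0=1$, the exact constant for $K\ge3$, and the threshold when components have different covariances.

## References

- Aurenhammer, Hoffmann and Aronov (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.
- Bandyapadhyay, Fomin and Simonov (2021). On coresets for fair clustering in metric and Euclidean spaces and their applications. *ICALP*.
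- Bera, Chakrabarty, Flores and Negahbani (2019). Fair algorithms for clustering. *NeurIPS*.
- Cheng, Mo, Song and Ding (2026). A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.
- Chierichetti, Kumar, Lattanzi and Vassilvitskii (2017). Fair clustering through fairlets. *NeurIPS*.
- Drineas, Frieze, Kannan, Vempala and Vinay (2004). Clustering large graphs via the singular value decomposition. *Machine Learning* 56.
- Ghoshal and Saket (2019). Hardness of learning DNFs using halfspaces. arXiv:1911.06358.
- Guruswami and Raghavendra (2009). Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39.
- Kanungo, Mount, Netanyahu, Piatko, Silverman and Wu (2004). A local search approximation algorithm for $k$-means clustering. *Comput. Geom.* 28.
- Kearns, Neel, Roth and Wu (2018). Preventing fairness gerrymandering. *ICML*.
- Lee, Jeong, Kim, Lee and Kim (2026). Covariance-induced fairness gap penalty for subgroup-fair clustering. arXiv:2607.18119.
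- Miller, Peng and Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.
- Mulmuley, Vazirani and Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Park, Kim, Lee and Kim (2026). Fair model-based clustering. arXiv:2602.21509.
- Schmidt, Schwiegelshohn and Sohler (2019). Fair coresets and streaming algorithms for fair $k$-means. *WAOA*.
- Tosh and Dasgupta (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR* 18.
- Woodworth, Gunasekar, Ohannessian and Srebro (2017). Learning non-discriminatory predictors. *COLT*.

# Appendix

Auxiliary symbols are local to each proof. We write $\operatorname{sig}(z)=1/(1+e^{-z})$.

## Proof of Theorem 1 and Corollary 2

### Auxiliary Lemma

We use Theorem 1.1 of Ghoshal and Saket (2019). For all constants $\zeta'>0$ and $K$, given an explicit distribution on $\{0,1\}^n\times\{0,1\}$, it is NP-hard to distinguish two cases. In the first, some AND of literals predicts the label with accuracy at least $1-\zeta'$. In the second, every Boolean function of at most $K$ halfspaces has accuracy at most $\frac12+\zeta'$.

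**Lemma 5.** *Fix $\zeta>0$ and $K$. Given two equally long lists of points in $\{0,1\}^n$, with averages $Q_1$ and $Q_2$, it is NP-hard to distinguish the following cases.*

- *YES: some AND $F$ has $(Q_1-Q_2)F\ge1-\zeta$.*
- *NO: every coordinate $\psi_k$ of every softmax of $K$ affine functions has $|(Q_1-Q_2)\psi_k|\le\zeta$.*

*Proof.* Take $\zeta'=\zeta/6$. We may assume that both labels have probability within $\zeta'$ of $\frac12$, since otherwise a constant function excludes the second case. Let $Q_1$ and $Q_2$ be the conditional laws given labels 1 and 0.

The accuracy of a Boolean function $F$ is within $\zeta'$ of $\frac12(1+(Q_1-Q_2)F)$. Round each law to a list, with total variation error at most $\zeta'$. This gives the YES condition. In the second case, considering both $F$ and $1-F$ gives $|(Q_1-Q_2)F|\le\zeta$ for every Boolean function of at most $K$ halfspaces.

Finally, $\psi_k(z)$ is the probability that the $k$th affine function is largest after independent standard Gumbel variables are added. Thus $\psi_k$ is an average of indicators of intersections of $K-1$ halfspaces. ∎

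### Main Proof

**Construction.** Choose rationals $\gamma>\varepsilon$ and $\beta>\gamma-\varepsilon_0$ such that
$$r\beta+\gamma<1,\qquad r/\beta-r^2+1>\alpha.$$
Put $L=r+\beta/(1-r\beta)$. For a large integer $B$, define the *sites*
$$c_k=2k-r-2\quad(k\le r+1),\qquad c_k=(k-r-1)B\quad(r+1<k\le K).$$

Take an instance of Lemma 5. Adding dummy coordinates, we may assume that $n$ is as large as needed. Set $d=n^2$, and let $[t,z]$ denote the point $(t,z/n,0,\dots,0)\in\mathbb R^d$. Group $s$ consists of the following parts.

- *Clouds.* For $1\le k<K$, cloud $k$ consists of the points $[\frac12(c_k+c_{k+1}),z]$ with $z\sim Q_s$. Its mass is $\beta_k=\beta$ if $k\le r$, and $\beta_k=B^{-3}$ otherwise.
- *Far atoms.* For $k>r+1$, there is mass $1/B$ at $[c_k,0]$.
- *Heavy atoms.* The remaining mass $m$ is placed at $a_\pm=[\pm L,0]$. Group 1 puts $(m\pm\gamma)/2$ at $a_\pm$, and group 2 puts $(m\mp\gamma)/2$ there.

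All masses are fixed rationals, so repeating points gives two equal groups of polynomial size.

Let $v_0=\mathbb E\min_k(t-c_k)^2$, where $t$ is the first coordinate. As $B\to\infty$,
$$m\to1-r\beta,\qquad v_0=r\beta+m(L-r)^2+O(1/B)\to\beta L,\qquad \frac{mL^2}{v_0}\to\frac r\beta-r^2+1.$$
Fix $B$ so large that $m>\gamma$, $mL^2>\alpha v_0$, and the site nearest to $L$ is $c_{r+1}$. We also require that any two atoms $a,a'$, of pooled masses $q,q'$, satisfy
$$q\|a-\mu\|^2+q'\|a'-\mu\|^2\ge\frac{qq'}{q+q'}\|a-a'\|^2\ge mL^2\quad\text{for all }\mu.\tag{4}$$
For the heavy pair, the last inequality is an equality. For every other pair, the middle term is at least $(B-L)^2/(2B)$, so (4) holds for large $B$.

Finally, choose rationals $0<\kappa<1/K$ and $\zeta>0$ so small that
$$mL^2>\alpha(1+\kappa)v_0,\qquad(1-2\zeta)\beta>\gamma-\varepsilon_0,\qquad\gamma(1-K\kappa)-K\zeta>\varepsilon.$$
Set $V_0=(1+\kappa)v_0$.

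**The YES case.** Represent the AND by an affine function $f(z)=\langle w,z\rangle+b$ that is at least $\frac12$ where the AND is true and at most $-\frac12$ elsewhere. We may take $w\in\{0,\pm1\}^n$ and $|b|\le n+1$.

Let $\Lambda=2\log(2/\zeta)$ and $\tau=2v_0/d$. For $\lambda\in[-\Lambda,\Lambda]^{K-1}$, put $y_k=\sum_{l<k}\lambda_l$. Consider the mixture with temperature $\tau$ and
$$\mu_k=\Big(c_k,\frac{n\tau y_k}2w,0,\dots,0\Big),\qquad h_k=-\tau y_kb-\frac{n^2\tau^2y_k^2\|w\|^2}4 .$$
Since $\tau=O(n^{-2})$, the offsets and $\tau\log Z$ are $O(1/n)$. After normalization, at every data point,
$$g_k([t,z])=(t-c_k)^2-\tau y_kf(z)+\frac{\|z\|^2}{n^2}+\tau\log Z=(t-c_k)^2+O(1/n).$$
All estimates here are uniform in $\lambda$. By (1) and (3), $V=v_0+o(1)\le V_0$.

A component whose site is not nearest to $t$ has posterior $o(1)$. On cloud $k$, the two nearest components satisfy $\psi_{k+1}/\psi_k=e^{\lambda_kf(z)}$. Hence, for $1\le k<K$,
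$$F_k(\lambda):=\sum_{l>k}(\mathbb E_1-\mathbb E_2)\psi_l=\gamma\,\mathbb I(k\le r)+\beta_k(Q_1-Q_2)\operatorname{sig}(\lambda_kf)+o(1).$$
The middle term is at least $(1-2\zeta)\beta_k$ when $\lambda_k=\Lambda$, and at most $-(1-2\zeta)\beta_k$ when $\lambda_k=-\Lambda$. So the continuous function $F_k-\varepsilon_0\mathbb I(k\le r)$ has opposite signs on these two faces of the cube.

By the Poincaré–Miranda theorem, these $K-1$ functions have a common zero. At that zero, $(\mathbb E_1-\mathbb E_2)\psi_l$ equals $-\varepsilon_0$ for $l=1$, equals $\varepsilon_0$ for $l=r+1$, and vanishes otherwise. Thus $\Delta=\Gamma=\varepsilon_0$.

**The NO case.** Take any mixture. For each atom $a$, the set $S_a=\{k:\psi_k(a)\ge\kappa\}$ is nonempty. For $k\in S_a$,
$$G(a)=g_k(a)+\tau\log\psi_k(a)\ge\|a-\mu_k\|^2-\tau\log(1/\kappa).$$
Suppose two of these sets meet. Then (4) and $G\ge0$ give $\mathbb EG\ge mL^2-\tau\log(1/\kappa)$. Since $\tau/v=2/d$, equation (1) gives, for large $n$,
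$$V\ge\kappa^{2/d}\,v\,e^{mL^2/v-1}\ge\kappa^{2/d}mL^2>\alpha V_0.$$

Suppose instead that the sets are pairwise disjoint. Then
$$\sum_{k\in S_{a_+}}\big(\psi_k(a_+)-\psi_k(a_-)\big)\ge1-K\kappa .$$
The far atoms contribute nothing to $(\mathbb E_1-\mathbb E_2)\psi_k$. On each cloud, $\psi$ is a softmax of affine functions of $z$, so the clouds together contribute at most $\zeta$ in absolute value. Therefore
$$\sum_{k\in S_{a_+}}(\mathbb E_1-\mathbb E_2)\psi_k\ge\gamma(1-K\kappa)-K\zeta>\varepsilon .$$
The same holds for $S_{a_-}$ with the groups exchanged. The signed gaps sum to zero, so $\Gamma>\varepsilon$.

The far atoms use at least $K-r-1$ components, so $|S_{a_+}|+|S_{a_-}|\le r+1$. If $r\le2$, one of these two sets is a singleton, and $\Delta>\varepsilon$ as well. ∎

### Proof of Corollary 2

Use the construction with $r=1$ and $\varepsilon_0=0$, taking $\beta>\gamma>2\varepsilon$ with $1/\beta>4\alpha$ and $\beta+\gamma<1$. Choose the other constants so that $mL^2>4\alpha V_0$ and $\gamma/2-\zeta>\varepsilon$. In the YES case, the mixture above has $\Delta=0$ and $\mathrm{Cost}\le V\le V_0$.

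In the NO case, suppose that $\mathrm{Cost}<mL^2/4$. Each far atom has a center within distance $L\sqrt B/2$. For large $B$, this leaves at most two centers for the disjoint sets $S_\pm=\{k:\|\mu_k-a_\pm\|<L\}$.

Let $q_\pm=\sum_{k\notin S_\pm}\psi_k(a_\pm)$. Since $\mathrm{Cost}\ge\frac m2L^2(q_++q_-)$, we have $q_++q_-<\frac12$. So both sets are singletons, and the index $k\in S_+$ satisfies $\psi_k(a_+)-\psi_k(a_-)>\frac12$. Hence $\Delta>\gamma/2-\zeta>\varepsilon$. ∎

## Proof of Theorem 3

### Auxiliary Lemma

**Lemma 6.** *Let $K=2$, $g=\min(g_1,g_2)$ and $\kappa>0$. If $|g_1-g_2|\le2\kappa$ on at least a fraction $q>0$ of the data, then*
$$\sqrt T\le\sqrt{\mathbb Eg/q}+\sqrt\kappa .$$

*Proof.* Let $D=\|\mu_1-\mu_2\|$. Since $\|x-\mu_1\|\le\sqrt g+D$, the claim holds if $D\le\sqrt\kappa$. Assume that $D>\sqrt\kappa$.

Choose orthogonal coordinates $(t,x_\perp)$ in which $g_1-g_2=2Dt$ and $\mu_k=(t_k,0)$. Then $t_1^2+h_1=t_2^2+h_2=:c^2$ with $c\ge0$. Because $h_k\ge0$, we have $|t_k|\le c$, and therefore
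$$g\ge\|x_\perp\|^2+(|t|-c)^2.$$

The variable $t'=\max(|t|-\kappa/D,0)$ vanishes on at least a fraction $q$ of the data. By Cauchy–Schwarz, $(\mathbb Et')^2\le(1-q)\mathbb Et'^2$. Since $t'$ is a 1-Lipschitz function of $|t|$,
$$q\,\mathbb Et'^2\le\operatorname{Var}t'\le\operatorname{Var}|t|\le\mathbb E(|t|-c)^2.$$
Thus $\mathbb E(\|x_\perp\|^2+t'^2)\le\mathbb Eg/q$. Minkowski's inequality and $|t|\le t'+\sqrt\kappa$ complete the proof. ∎

### Main Proof

Every listed mixture has $\Delta\le\varepsilon$. For fixed $\eta$, there are polynomially many pairs $(v',S')$, and each has $N^{O(p)}$ pairs of grid points. Since $\phi$ is $1/\tau'$-Lipschitz, each bisection takes polynomial time.

Fix $\Theta$ with $\Delta(\Theta)\le\varepsilon_0$. Write $V=V(\Theta)$, $\beta=\varepsilon-\varepsilon_0$ and $S=\mathbb EG+v$. Then $\tau\le2S$ and $S\le eV$. Implied constants depend only on $\beta$ and $\rho_0$.

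We may assume that $V\le T$, since the single Gaussian is listed. We may also assume that each $\psi_k$ exceeds $\eta$ at some data point. Otherwise the other component alone has density at least $1-\eta$ times that of $\Theta$ on the data, so $T\le(1-\eta)^{-2}V$.

**Step 1: a nearby grid point.** Among three distinct data points, two share a nearest mean. Hence $\mathbb EG\ge\mathrm{Cost}\ge W_0$. By (1), $T\ge V\ge(\mathbb EG)^2/(2ev)$, so
$$W_0^2/(2eT)\le v\le S\le eT.$$
Some iteration therefore has $S\le S'\le2S$ and $v'=(1+\theta)v$ with $3\eta\le\theta\le5\eta$.

The mean squared distance of the data from a line through both means is at most $\mathrm{Cost}\le S$. So all covariance eigenvalues except the largest sum to at most $S$. Every direction orthogonal to $U$ consequently has variance at most $S/p\le\eta^6S$.

Write $\mu_k=\mu_k^U+\mu_k^\perp$, with $\mu_k^U\in U$ and $\mu_k^\perp\perp U$. Define
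$$g_k^U(x)=\|x-\mu_k^U\|^2+h_k+\|\mu_k^\perp\|^2=g_k(x)+2\langle x,\mu_k^\perp\rangle .$$
Since $g_k^U\ge\|\mu_k^\perp\|^2$, we obtain $\mathbb E\big(\sqrt{g_k^U}-\sqrt{g_k}\big)^2\le4\eta^6S$.

Round the point $\big(\mu_k^U,(h_k+\|\mu_k^\perp\|^2)^{1/2}\big)$ to a grid point $(\mu'_k,\sqrt{h'_k})$, rounding the last coordinate upward. The point moves by at most $\eta^3\sqrt S$, and $h'_k\ge h_k$. With $g'_k=\|x-\mu'_k\|^2+h'_k$ and $\xi=\max_k|\sqrt{g'_k}-\sqrt{g_k}|$,
$$\mathbb E\xi^2\le20\eta^6S,\qquad|g'_k-g_k|\le2\xi\sqrt{g_k}+\xi^2.\tag{5}$$

At a data point $x_i$ with $\psi_k(x_i)>\eta$, we have $g_k(x_i)\le NS+2S\log(1/\eta)\le NS/\eta$. Also $\xi(x_i)^2\le NS/\eta$. Hence $\sqrt{g'_k(x_i)}\le2\sqrt{NS'/\eta}$, and the algorithm examines this pair of grid points.

**Step 2: every $\Theta_y$ has nearly the same likelihood.** By (3), $\mathbb E\sum_k\psi_kg_k\le2S$. So (5) and Cauchy–Schwarz give $\mathbb E\sum_k\psi_k(g'_k-g_k)=O(\eta^3S)$. The normalizing constant of $\Theta_y$ satisfies
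$$Z\le\sum_k\pi_k^{\tau/\tau'}\le2^{1-\tau/\tau'},$$
so $\tau'\log Z\le\theta\tau\log2\le2\theta v$.

Let $G_y$ be the function $G$ of $\Theta_y$. Apply (2) to $\Theta_y$ with $q=\psi$, using $\tau'\ge\tau$ and $|y|\le2\eta S$. This gives
$$\mathbb EG_y\le\mathbb EG+3\eta S+2\theta v\le(1+\theta)\mathbb EG+3\theta v .$$
By (1), $V(\Theta_y)\le(1+\theta)e^{3\theta}V=(1+O(\eta))V$. If the search over $y$ succeeds, we are done.

**Step 3: comparing the posteriors.** Put $u=g_1-g_2$ and $u'=g'_1-g'_2$. Then $\psi_2=\operatorname{sig}(u/\tau)$ and $\psi^y=\operatorname{sig}((u'+y)/\tau')$.

Call a datum *good* if $\xi^2\le\eta^5S$ and $\min_kg_k\le S/\eta$. By Markov's inequality and $\rho\ge\rho_0$, all but a fraction $O(\eta)$ of each group is good. At a good datum, $\sqrt{g_k}\le\sqrt{S/\eta}+\sqrt{|u|}$, so (5) gives
$$|u'-u|\le4\eta^2S+4\xi\sqrt{|u|}+2\xi^2\le\eta|u|+\eta S.\tag{6}$$
Here we used $4\xi\sqrt{|u|}\le\eta|u|+4\xi^2/\eta$.

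Multiplying the argument of $\operatorname{sig}$ by $1+O(\eta)$ changes its value by $O(\eta)$, uniformly in the argument. Since $Y\ge\eta S$, it follows that for $s=1,2$,
$$\mathbb E_s\psi^{-Y}-O(\eta)\le\mathbb E_s\psi_2\le\mathbb E_s\psi^Y+O(\eta).\tag{7}$$

**Step 4: if the search fails.** Exchanging the groups if necessary, we have $\phi(Y)>\varepsilon-\eta$ and $\phi(-Y)>\varepsilon-\eta$. Combine these with (7) and $|\mathbb E_1\psi_2-\mathbb E_2\psi_2|\le\varepsilon_0$. Up to errors $O(\eta)$,
$$\mathbb E_1\psi^Y\ge\mathbb E_2\psi_2+\varepsilon\ge\mathbb E_1\psi_2+\beta\ge\mathbb E_1\psi^{-Y}+\beta,$$
$$\mathbb E_2\psi^{-Y}\le\mathbb E_1\psi_2-\varepsilon\le\mathbb E_2\psi_2-\beta\le\mathbb E_2\psi^Y-\beta .$$

Since $\mathbb E_1\psi^{-Y}>\varepsilon-\eta$, the first line implies $\varepsilon+\beta\le1+O(\eta)$. So the search cannot fail when $2\varepsilon-\varepsilon_0>1$ and $\eta$ is small. This proves the second claim of the theorem.

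In general, the two lines show that $\chi=\psi^Y-\psi^{-Y}\in[0,1]$ satisfies $\mathbb E\chi\ge\beta-O(\eta)$. Because $\operatorname{sig}'\le\frac14$, we have $\chi\le\eta S/\tau'$, and hence $\tau\le\tau'=O(\eta S)$. Wherever $|u'|>\sqrt\eta\,S$, this gives
$$\chi\le e^{-(|u'|-Y)/\tau'}=O(\eta).$$
Therefore $|u'|\le\sqrt\eta\,S$ on at least a fraction $\beta-O(\eta)$ of the data. By (6), $|u|\le2\sqrt\eta\,S$ on at least a fraction $\beta-O(\eta)$ as well.

Finally, $\mathbb E\min_kg_k\le\mathbb EG+\tau\log2\le(1+O(\eta))V$. Lemma 6 with $\kappa=\sqrt\eta\,S$ yields
$$T\le\big(1+O(\eta^{1/4})\big)V/\beta .$$
The single Gaussian achieves the required factor. ∎

## Proof of Theorem 4

### Auxiliary Lemma

We choose mixture weights that keep the data away from cluster boundaries. Using offsets to control cluster sizes is classical (Aurenhammer et al. 1998). Perturbing them to separate near ties is familiar from the isolation lemma (Mulmuley et al. 1987) and from shifted decompositions (Miller et al. 2013). We need a version in terms of a second moment, with no dependence on the number of competitors.

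**Lemma 7.** *Let $(a_{kj})$ be a real matrix with $n\ge1$ rows. For weights $\omega_j\in[0,1]$, let $\mathrm{lead}_k$ be the largest minus the second largest of the scores $a_{kj}+\omega_j$ in row $k$, or $\infty$ if there is only one column. Let $\nu$ be a finitely supported measure on pairs $(k,u)$ with $u>0$, and let $Q=\int u^2d\nu$. One can find in polynomial time weights such that*
$$\nu\{(k,u):\mathrm{lead}_k\le u\}=O(nQ).$$

*Proof.* Assume that $Q>0$, and let $Q_k$ be the contribution of row $k$ to $Q$. Give row $k$ the probability $P(k)=\frac1{2n}+\frac{Q_k}{2Q}$.

Initially every column is *unset* and has weight 0. Let $U_k$ be the current maximum score in row $k$, and let
$$D_j(b)=\{k:a_{kj}+b>U_k\}.$$
These sets only shrink as weights are raised. Put $\theta_t=2^{-t}/6$, and let $t^*$ be the least integer with $16^{-t^*}<1/(2n)$.

Perform rounds $t=0,\dots,t^*-1$. In round $t$, while some unset column $j$ has $P(D_j(2^{-t-1}))>16^{-t-1}$, *set* $\omega_j$ to a point in the middle third of $[2^{-t-1},2^{-t}]$. That third has length $\theta_t$.

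Each setting raises $\sum_kP(k)U_k$ by at least $\theta_t16^{-t-1}$, and the total rise is at most 1. So round $t$ sets at most $16^{t+1}/\theta_t$ columns.

When $j$ is about to be set, let $D=D_j(2^{-t})$. The previous round ensures that $P(D)\le16^{-t}$, and this is trivial for $t=0$. Say that the setting *spoils* $(k,u)$ if $k\in D$ and $|a_{kj}+\omega_j-U_k|\le u$, where $U_k$ is taken before the update. We choose $\omega_j$ to minimize the spoiled mass, by scanning the breakpoints.

To bound this minimum, delete from the middle third the points within distance $\theta_t/(4|D|)$ of some $U_k-a_{kj}$ with $k\in D$. At least half of its length remains. A uniform point of the remainder spoils $(k,u)$ with probability at most
$$\frac{4u}{\theta_t}\,\mathbb I\Big(u\ge\frac{\theta_t}{4|D|}\Big)\le\frac{16|D|u^2}{\theta_t^2}.$$
By the AM–GM inequality, $|D|\sum_{k\in D}Q_k\le nQ\,P(D)^2$. So the total spoiled mass is at most
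$$\sum_{t\ge0}\frac{16^{t+1}}{\theta_t}\cdot\frac{16\,nQ\,16^{-2t}}{\theta_t^2}=O(nQ)\sum_{t\ge0}2^{-t}=O(nQ).$$
The pairs with $u\ge\theta_{t^*}$ have mass at most $Q/\theta_{t^*}^2=O(\sqrt n\,Q)$.

It remains to show that an unspoiled pair with $u<\theta_{t^*}$ has $\mathrm{lead}_k>u$. At the end, every unset column has $D_j(2^{-t^*})=\emptyset$. It therefore trails the maximum of row $k$ by more than $u$.

Suppose that two set columns finish within $u$ of the maximum. Let $j$ be the one set later, in round $t$. At that moment, both $U_k$ and the new score $a_{kj}+\omega_j$ lay within $u$ below the final maximum. Hence $|a_{kj}+\omega_j-U_k|\le u<\theta_t$. Since $\omega_j\le2^{-t}-\theta_t$, this implies $k\in D_j(2^{-t})$. The pair was spoiled, a contradiction. ∎

### Main Proof

Theorem 3 of Cheng et al. (2026) turns a constant-factor algorithm for weighted $K$-means, such as that of Kanungo et al. (2004), into one for exactly fair soft $K$-means. We thus obtain in polynomial time centers $c_1,\dots,c_K$ and a perfectly fair soft assignment $(A_{ik})$ of Cost $W$, where $0<W=O(W^*)$.

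**Construction.** Let $R^2=C_1W/(\rho\varepsilon)$ for a large absolute constant $C_1$. Let $J$ index a maximal family of centers at pairwise distances at least $R$, and let $n=K-|J|$. For $k\in[K]$ and $j\in J$, define
$$a_{kj}=-\frac{2\|c_k-c_j\|^2}{R^2},\qquad u_{ik}=\frac{24\|x_i-c_k\|+\sqrt W}R .$$
Let $\nu$ put mass $A_{ik}/N$ at $(k,u_{ik})$. Then $\int u^2d\nu\le625W/R^2$.

Choose $\omega$ by applying Lemma 7 to the $n$ rows $k\notin J$, or take $\omega=0$ if $n=0$. Each row $k\in J$ automatically has $\mathrm{lead}_k\ge1$.

Form the mixture with means $c_j$ for $j\in J$, offsets $(1-\omega_j)R^2/2$, and temperature
$$\tau=\min\Big\{\frac{R\sqrt W}{4\log(KR^2/W)},\ \frac{2R^2}d\Big\}.$$
Below, $g_j$ uses these unnormalized offsets, so $a_{kj}+\omega_j=1-2g_j(c_k)/R^2$. Let $j(k)$ minimize $g_j(c_k)$.

**Fairness.** Call $(i,k)$ *safe* if $u_{ik}<\min(1,\mathrm{lead}_k)$. By Lemma 7 and Markov's inequality, the unsafe pairs have mass $O((n+1)W/R^2)$.

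Fix a safe pair and $j\ne j(k)$. Put $t=\|x_i-c_k\|$, so that $t\le R/24$, and put
$$H=g_j(c_k)-g_{j(k)}(c_k)\ge u_{ik}R^2/2.$$
By maximality of $J$, we have $g_{j(k)}(c_k)\le\frac32R^2$. Hence
$$\|c_j-c_{j(k)}\|\le2\sqrt{\tfrac32R^2+H}\le3R+H/R.$$
The function $g_j-g_{j(k)}$ is affine with gradient of norm $2\|c_j-c_{j(k)}\|$. Therefore
$$g_j(x_i)-g_{j(k)}(x_i)\ge H/2-6Rt\ge R\sqrt W/4 .$$
The choice of $\tau$ now gives $1-\psi_{j(k)}(x_i)\le W/R^2$. Summing over safe and unsafe pairs,
$$b:=\frac1N\sum_{i,k}A_{ik}\big(1-\psi_{j(k)}(x_i)\big)=O\big((n+1)W/R^2\big).$$

The merged assignment $\bar A_{ij}=\sum_{k:j(k)=j}A_{ik}$ is perfectly fair, and $\mathbb E\|\psi-\bar A\|_1\le2b$. For a large enough $C_1$, it follows that
$$\sum_{j\in J}\Delta_j\le\frac2M\sum_s\mathbb E_s\|\psi-\bar A\|_1\le\frac{4b}\rho\le\frac{(n+1)\varepsilon}2 .$$

Split component $j$ into $1+\lfloor\Delta_j/\varepsilon\rfloor$ identical components of equal weight. This uses at most $|J|+n=K$ components, and further splitting gives exactly $K$. The density and the Cost are unchanged, and now $\Delta\le\varepsilon$.

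**Cost and likelihood.** Every $c_k$ is within distance $R$ of a mean, and normalization adds at most $\tau\log K\le R^2$ to the offsets. By (3),
$$\mathrm{Cost}\le\mathbb EG\le(\sqrt W+R)^2+\tfrac12R^2+R^2\le6R^2=O\big(W^*/(\rho\varepsilon)\big).$$
Under the assumption on $d$, the second term attains the minimum defining $\tau$. Then $v=R^2$, and (1) gives $V\le e^5R^2=O(W^*/(\rho\varepsilon))$. ∎
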